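# Efficient Black-box Simulation of Steady-state Tails with a Single Self-replicating Importance Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper exhibits one importance sampling (IS) distribution that is logarithmically efficient for the steady-state probabilities of a general class of queueing networks. It is a law for the stream of random numbers that drives the simulator, obtained by copying blocks of the stream's own past. It does not depend on the network, the rare event or the threshold, and it never observes the state. The resulting estimator has second moment at most $C_\varepsilon\pi(B)^{2-\varepsilon}$ for all sets of states $B$ at once, where $\pi$ is the steady-state distribution. The network may have any number of stations and classes, may be controlled by linear programs or neural networks, and may have service times from a nonparametric light-tailed family. The only stability requirement is an exponential moment for the regenerative cycle. No large deviations principle or subsolution is used. For every Markov chain driven by finitely many event types, the sampler also attains the best worst-case variance exponent available to any scheme that does not observe the state.

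## 1. Introduction

Service guarantees in data centers, communication networks and production systems usually concern the tail of a steady-state distribution: a backlog may exceed a given level for only a tiny fraction of the time. Scheduling and routing in these systems are increasingly decided by optimization models and neural networks. The analyst then has a simulator, but little insight into how severe congestion builds up in it.

Let $\pi$ be the steady-state distribution of the queue lengths, and let $B$ be a set of undesirable states, such as those in which a loss exceeds a threshold. Direct simulation needs an effort of roughly $1/\pi(B)$ to see $B$ at all. Importance sampling runs the system under another law and corrects the output by a likelihood ratio. It is *logarithmically efficient* if the estimator has second moment $\pi(B)^{2-o(1)}$, so that $\pi(B)^{-o(1)}$ replications give a fixed relative accuracy (Asmussen and Glynn, 2007).

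### 1.1 The established approach to IS for networks and its difficulties

The classical method finds the most likely path to congestion and twists the input distributions accordingly (Parekh and Walrand, 1989). It succeeds for a single station (Sadowsky, 1991). It can fail for two Markovian queues in tandem (Glasserman and Kou, 1995), where for some parameters no fixed change of the rates is efficient (de Boer, 2006).

The accepted remedy is state feedback, designed from a subsolution of a Hamilton–Jacobi equation. This has been carried out for tandem networks (Dupuis, Sezer and Wang, 2007), Jackson networks (Dupuis and Wang, 2009), the weighted serve-the-longest-queue rule (Dupuis, Leder and Wang, 2009) and non-Markovian tandem queues (Buijsrogge, de Boer and Scheinhardt, 2019). Blanchet (2013) obtains stronger guarantees for Jackson networks by time reversal.

Each of these constructions needs a new analysis of the model. A general recipe of this kind faces a basic obstacle: for constrained random walks, determining the decay rate is algorithmically undecidable (Gamarnik, 2007). Adaptive methods instead learn from the simulated states of the model at hand (Ahamed, Borkar and Juneja, 2006; Zhao and Chen, 2025). We know of no IS scheme proved logarithmically efficient for general multiclass networks.

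For static problems, Deo and Murthy (2021) showed that model-specific design can be avoided. A fixed stretching of the input vector is efficient for a wide class of losses and input laws. They name bounded inputs and steady-state simulation as settings to which their procedure is not suited. In a light-tailed network, congestion typically results from a long run of individually ordinary inputs, and stretching alone does not create such a run.

### 1.2 The approach of this paper and its main contributions

We ask whether a single change of measure can be efficient across networks, without knowing the network and without state feedback. The answer is yes, for the following reason.

Cut a simulation run into blocks of $k$ events. The effect of a block is summarized by a few integers, so there are only $k^{O(1)}$ kinds of block. Exchanging a block for another of the same kind does not change where the run ends. Now consider a sampler that picks a kind at random and then draws a block of that kind. It guesses the kind that the rare event needs with probability $k^{-O(1)}$, which costs only $O(k^{-1}\log k)$ per event in the exponent. This sampler still depends on the network. But its blocks are i.i.d., and a Pólya urn imitates every i.i.d. law at subexponential cost.

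The contributions are as follows.

**1) A block structure in zero-variance distributions.** Up to a factor of arbitrarily small exponential rate, the optimal IS densities for all targets, horizons and initial states are dominated by one law with i.i.d. blocks (Theorem 3.1 and Proposition 3.1). This holds for discontinuous dynamics, and for discrete-event systems whose real-valued clocks prevent an exact exchange of blocks.

**2) One efficient sampler for all the networks considered.** Algorithm 1 has no input and no tuning parameter. It is logarithmically efficient for every steady-state probability and every overflow probability (Theorem 4.2). A single experiment estimates the probabilities of all sets simultaneously in relative error (Corollary 4.1).

**3) Optimality and limits.** For any Markov chain with finitely many event types, no scheme that ignores the state has a better worst-case exponent, even if it is designed for that chain (Theorem 5.1). Our subexponential bound on the complexity of the control rule cannot be relaxed to any exponential bound (Proposition 5.1).

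Several ingredients have earlier sources. The urn is that of Blackwell and MacQueen (1973). Mixing over block lengths and resolutions is standard in universal data compression (Ryabko, 1984, 2009; see also Ziv and Lempel, 1978). The stretching step follows the idea of Deo and Murthy (2021). Mixtures of exponential twists that serve many targets were developed for sums and Markov random walks by Bucklew, Nitinawarat and Wierer (2004) and Chan and Lai (2007). Dupuis and Ellis (1995) concatenate local path segments to prove large deviations principles for queues. A related counting of counter states appears in the work of Becher, Carton and Heiber (2015) on normal sequences. What is new here is the domination result and its consequences for simulation.

Section 2 describes the models and the sampler. Section 3 establishes the block structure, Section 4 the variance bounds, and Section 5 optimality and limits. Proofs are in the appendices.

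## 2. The estimation problem and the proposed IS procedure

A *seed* is a number in $(0,1)$. Under the nominal law $P$ the seeds are i.i.d. uniform. Expectation and $L^s$ norm under $P$ are written $E$ and $\|\cdot\|_s$. The logit of a seed $u$ is $y(u)=\log(u/(1-u))$, and $|x|$ is the maximum norm.

### 2.1 The networks considered

The state $X_n\in\mathbb Z^d$ records queue lengths and any finitely valued information, such as phases or server positions. Each step reads a fixed number $r$ of seeds and discards those it does not need. One of these seeds determines a *mark* $Z_n$, which takes finitely many values with fixed positive probabilities. Jumps are bounded by an integer $b$. We treat the two standard forms of simulator.

**Model M (uniformized Markov network).** Here $r=2$. Let $x=X_{n-1}$. If the second seed is at most $\rho(x,Z_n)\in[0,1]$, the event is accepted and $X_n=x+\Delta(x,Z_n)$. Otherwise $X_n=x$. Each step has duration $\tau_n=1$.

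**Model G (event scheduling with general clocks).** This is a generalized semi-Markov process (Glynn, 1989) with $m$ clocks, and $r=m+1$. Each state $x$ has a nonempty set $\mathcal C(x)$ of active clocks. Initially no clock is running. Step $n$ proceeds as follows.

1. Each clock $e\in\mathcal C(X_{n-1})$ that is not running is started, with lifetime $F_e^{-1}(U_{n,e})$. Here $U_{n,e}$ is the seed reserved for clock $e$ at this step.
2. Time advances by $\tau_n$ until the first clock $e_n$ rings, and $X_n=X_{n-1}+\Delta(X_{n-1},e_n,Z_n)$.
3. Clock $e_n$ stops, and running clocks outside $\mathcal C(X_n)$ are cancelled.

**Assumption 2.1 (Model G only).** There are $\kappa>0$, $c_0\in(0,1]$ and $s_0\ge1$ such that each $F_e$ has a density $f_e$ on $(0,\infty)$ with $e^{\kappa s}f_e(s)$ nondecreasing, and $f_e(s)\ge c_0\bar F_e(s)$ for $s\ge s_0$. Here $\bar F_e=1-F_e$.

This holds for phase-type laws, gamma laws of shape at least one, and inverse Gaussian laws. It also holds for an arbitrary bounded nonnegative variable plus an independent exponential variable of arbitrarily small mean.

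The next assumption limits the variety of local behavior. Fix a reference state $o$. Let $\Theta_k$ be the set of seeds with logit $i/k$, for integers $|i|\le k^3$. Call $x,x'\in\mathbb Z^d$ *$k$-equivalent* if, for every $v\in\mathbb Z^d$ with $|v|\le bk$, the following agree at $x+v$ and $x'+v$:

- the jump rule $\Delta$ and the indicator of the state $o$;
- in Model M, the indicators $\mathbf 1\{\rho(\cdot,z)\ge\theta\}$, for all marks $z$ and all $\theta\in\Theta_k$;
- in Model G, the active set $\mathcal C$.

**Assumption 2.2.** The number $\mathcal N_k$ of $k$-equivalence classes satisfies $\log\mathcal N_k=o(k)$.

Call a function *definable* if its graph is described by a first-order formula over the reals built from constants, $+$, $\times$, $<$ and $\exp$.

**Lemma 2.1.** *If $\Delta$, and $\rho$ or $\mathcal C$, are restrictions to $\mathbb Z^d$ of definable functions, then $\mathcal N_k\le k^{C}$ for some $C$ and all $k\ge2$.*

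**Example 2.1 (Markovian networks).** Model M covers Jackson networks, multiclass priority networks, blocking, server slowdown, Markov modulation and processor sharing. It also covers slotted networks with bounded integer-valued durations. $\square$

**Example 2.2 (General service times).** Model G covers generalized Jackson networks, multiclass networks with nonpreemptive priorities, multiserver stations, polling systems, fork–join networks and shortest-queue routing. $\square$

**Example 2.3 (Algorithmic control rules).** Lemma 2.1 applies to MaxWeight rules and to decisions given by linear, quadratic or bounded integer programs, with definable tie-breaking. It also applies to feedforward neural networks with ReLU, sigmoid or softmax units. No continuity or monotonicity is required. $\square$

For steady-state estimation, start from $X_0=o$ and let $T=\inf\{n\ge1:X_n=o\}$.

**Assumption 2.3.** $P(T\ge n)\le Ce^{-\lambda n}$ for some $C,\lambda>0$. In Model G, every clock that can remain running on entrance to $o$ is exponential.

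The second condition makes $T$ a regeneration time. For instance, $o$ may be the empty state under Poisson arrivals, or may signal that a single renewal stream has just brought a customer to an empty network. The long-run fraction of time spent in $B$ is then

$$
\pi(B)=\frac{\mu(B)}{\mu(\mathbb Z^d)},\qquad \mu(B)=\sum_{n\ge1}E\big[\tau_n\mathbf 1\{T\ge n,\ X_{n-1}\in B\}\big].
$$

The denominator involves no rare event. For $o\notin B$, we also consider the overflow probability $\alpha(B)=P(T_B<T)$, where $T_B$ is the hitting time of $B$.

### 2.2 The proposed importance sampler

The simulator is left unchanged. Only its random number generator is replaced.

> **Algorithm 1: Self-replicating generator**
>
> 1. **Choose a block length and a precision.** Draw $K,L$ independently, each equal to $i\ge1$ with probability $2^{-i}$.
> 2. **Replicate.** Produce $V_1,V_2,\ldots$ in blocks of length $K$. With probability $1/j$, block $j$ is uniform on $(0,1)^K$. Otherwise, pick one of the $j-1$ earlier blocks uniformly, copy the first $L$ binary digits of each coordinate, and draw the remaining digits afresh.
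> 3. **Stretch.** Output the seed $U_i$ whose logit is $(2V_i-1)/(1-|2V_i-1|)$.

Put

$$
\varphi(u)=\frac1{2(1+|y(u)|)^2\,u(1-u)}=\frac{1+\cosh y(u)}{(1+|y(u)|)^2}\ \ge\ \frac25, \tag{1}
$$

and let $\varphi$ of a vector denote the product over its coordinates. The first $N$ outputs have density

$$
q_N(\mathbf u)=\varphi(\mathbf u)\sum_{k,l\ge1}2^{-k-l}\prod_{j=1}^{\lceil N/k\rceil}\frac{1+2^{lk_j}m_j}{j}. \tag{2}
$$

To read (2), invert Step 3 to recover $(v_1,\ldots,v_N)$ and cut this vector into blocks of length $k$. Then $k_j\le k$ is the length of block $j$, and $m_j$ counts the earlier blocks that agree with it to $l$ digits in those $k_j$ coordinates.

> **Algorithm 2: One replication of the steady-state estimator**
>
> 1. **Draw a horizon** $H\ge1$, independently of the seeds, with probabilities $h_n\propto n^{-5}$.
> 2. **Simulate** $H$ steps from $o$, using seeds $\mathbf U$ from Algorithm 1.
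> 3. **Return**, for any sets $B$ of interest,
> $$\zeta(B)=\frac{\tau_H\,\mathbf 1\{T\ge H,\ X_{H-1}\in B\}}{h_H\,q_{rH}(\mathbf U)},\qquad \zeta'(B)=\frac{\mathbf 1\{T_B=H<T\}}{h_H\,q_{rH}(\mathbf U)}.$$

Write $E_Q$ for expectation under these algorithms. The denominator uses no rates or densities from the model.

**Proposition 2.1.** *Formula (2) holds, $E_Q\zeta(B)=\mu(B)$, and $E_Q\zeta'(B)=\alpha(B)$. The expected number of simulator steps and arithmetic operations in one replication is bounded by a constant depending only on $r$.*

## 3. Block structure of the zero-variance IS distributions

Let $\mathcal A_n$ consist of the events

$$
\{(X_{n-1},X_n)\in B\}\quad\text{and}\quad\{(X_{n-1},X_n)\in B,\ T\ge n\},
$$

over all $B\subseteq\mathbb Z^d\times\mathbb Z^d$ and all initial states. We regard them as subsets of $(0,1)^{rn}$. The zero-variance IS density for $A\in\mathcal A_n$ is $\mathbf 1_A/P(A)$.

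Cut the $n$ steps into blocks of $k$ steps, the last having between $1$ and $k$ steps. Let $\mathbf u^{(j)}$ be the seeds of block $j$. Call a block *regular* if it is not the last one and all its seeds satisfy $|y(u)|\le k^2$.

**Theorem 3.1 (Exchange of blocks).** *Under Assumption 2.1 there is a constant $C$, depending only on the network, with the following property. For each $k\ge2$ there is a family $\mathcal E_k$ of at most $k^C\mathcal N_k$ Borel subsets of $(0,1)^{rk}$, each of positive measure, such that for every $n$, every $A\in\mathcal A_n$ and almost every $\mathbf u\in A$,*

$$
P(A)\ \ge\ \prod_{j\ \mathrm{regular}}k^{-C}P(E_j)\ \prod_{j\ \mathrm{irregular}}\Big(e^{-Ck}\prod_{u\ \mathrm{in}\ \mathbf u^{(j)}}u(1-u)\Big) \tag{3}
$$

*for some sets $E_j\in\mathcal E_k$ with $\mathbf u^{(j)}\in E_j$.*

Inequality (3) converts a single successful run into a lower bound on the rare-event probability. It does not require us to identify which runs are the likely ones.

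Let $g$ be a bounded probability density on blocks of seeds of some fixed length. Cut $\mathbf u\in(0,1)^N$ into $J$ blocks of that length and a nonempty last block of at most that length. Define the probability density

$$
G_N^g(\mathbf u)=\varphi(\mathbf u^{(J+1)})\prod_{j=1}^J\bar g(\mathbf u^{(j)}),\qquad \bar g=\frac{g+\varphi}2. \tag{4}
$$

**Proposition 3.1 (Domination by i.i.d. blocks).** *Under Assumptions 2.1 and 2.2, for each $\varepsilon>0$ and $s\ge1$ there are a bounded block density $g$ and a constant $C$ such that*

$$
\big\|\mathbf 1_A/G^g_{rn}\big\|_s\le Ce^{\varepsilon n}P(A)\qquad\text{for all } n\ge1,\ A\in\mathcal A_n .
$$

This is a dynamic counterpart of the self-similarity found by Deo and Murthy (2021). In their setting, a very rare scenario resembles a magnified copy of a less rare one. Here it resembles a concatenation of less rare ones, taken from a fixed finite list of kinds.

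## 4. Variance reduction properties of Algorithms 1 and 2

### 4.1 Replication imitates every block distribution

The density $g$ in Proposition 3.1 depends on the network. The next result shows that it never has to be found.

**Proposition 4.1.** *For every block length, every bounded measurable block density $g$ and every $s\ge1$,*

$$
\limsup_{N\to\infty}\frac1N\log\big\|G^g_N/q_N\big\|_s\le0 .
$$

Combining the two propositions gives a finite-horizon bound, which needs no stability assumption.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for each $\varepsilon\in(0,1)$ and $s\ge1$ there is $C$ such that, for all $n$ and all $A\in\mathcal A_n$,*

$$
\|\mathbf 1_A/q_{rn}\|_s\le Ce^{\varepsilon n}P(A),\qquad E_Q\big[(\mathbf 1_A/q_{rn})^2\big]\le Ce^{\varepsilon n}P(A)^{2-\varepsilon}.
$$

### 4.2 Logarithmic efficiency in steady state

**Theorem 4.2 (Logarithmic efficiency).** *Consider any network of Model M or Model G satisfying Assumptions 2.1–2.3. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ such that, for every $B\subseteq\mathbb Z^d$,*

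$$
E_Q[\zeta(B)^2]\le C_\varepsilon\,\pi(B)^{2-\varepsilon},\qquad\text{and, if } o\notin B,\qquad E_Q[\zeta'(B)^2]\le C_\varepsilon\,\alpha(B)^{2-\varepsilon}.
$$

*In particular, for any sets $B_\ell$ with $0<\pi(B_\ell)\to0$,*

$$
\lim_{\ell\to\infty}\frac{\log E_Q[\zeta(B_\ell)^2]}{\log\pi(B_\ell)^2}=1 .
$$

Since the sets are arbitrary, the loss function that defines them is arbitrary too. The theorem is consistent with the negative results for tandem queues in Section 1.1, which concern a fixed twist applied independently at each step.

Let $\hat\mu_R(B)$ be the average of $R$ independent copies of $\zeta(B)$, computed from the same runs for all $B$. Put $\hat\pi_R=\hat\mu_R/\hat\mu_R(\mathbb Z^d)$.

**Corollary 4.1 (All events from one experiment).** *Under the same assumptions, for each $\varepsilon\in(0,1)$,*

$$
E_Q\sup_{B:\,\mu(B)>0}\frac{|\hat\mu_R(B)-\mu(B)|}{\mu(B)^{1-\varepsilon}}\le\frac{C_\varepsilon}{\sqrt R}.
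$$

*Consequently, for every $a>0$ and $\delta>0$, the supremum of $|\hat\pi_R(B)/\pi(B)-1|$ over all $B$ with $\pi(B)\ge R^{-a}$ is $O(R^{-1/2+\delta})$ in probability.*

**Remark 4.1 (Networks without regeneration).** Replace Assumption 2.3 by geometric convergence: $|E[\tau_n\mathbf 1\{X_{n-1}\in B\}]-\nu(B)|\le Ce^{-\lambda n}$ for all $B$, with $\nu$ proportional to $\pi$. Take a deterministic horizon $n$ between $2\lambda^{-1}\log(1/\nu(B))$ and a constant multiple of this number. Then $\tau_n\mathbf 1\{X_{n-1}\in B\}/q_{rn}$ has vanishing relative bias as $\nu(B)\to0$. By (12) and (13) below, its second moment is $\nu(B)^{2-o(1)}$.

**Remark 4.2 (Safeguarding other samplers).** In Algorithm 2, one may use the equal mixture of $q$ and any other seed density, including a state-dependent or learned one. The second moment is then at most twice the smaller of the two individual second moments. This is the defensive mixture of Hesterberg (1995), with a defensive component that makes the mixture logarithmically efficient.

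## 5. Optimality and limits of samplers that do not observe the state

We now drop Assumption 2.2 and the lattice structure. Let $X_n=\Phi(X_{n-1},Z_n)$ be any chain on a countable set, driven by finitely valued marks with one seed per step. For a probability density $g$ on $(0,1)^n$, define the worst-case relative second moment

$$
\mathcal R_n(g)=\sup_{x,B}\frac{E_x[\mathbf 1\{X_n\in B\}/g]}{P_x(X_n\in B)^2},
$$

where the supremum is over initial states $x$ and sets $B$ of positive probability. The density $g$ may depend on $\Phi$ and $n$, but not on $x$ or $B$.

**Theorem 5.1 (Optimal exponent).** *For every such chain, both limits below exist, and*

$$
\lim_{n\to\infty}\frac1n\log\mathcal R_n(q_n)=\lim_{n\to\infty}\frac1n\log\inf_g\mathcal R_n(g).
$$

On the exponential scale, therefore, knowing the model does not help a sampler that ignores the state and the target. The next result shows that a complexity assumption is needed, and that mixtures of i.i.d. twists are not enough. It concerns unbiased estimators that vanish when no overflow occurs.

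**Proposition 5.1.** *Let $(Q_\ell)_{\ell\ge1}$ be laws for the seeds, and let $\alpha_\ell$ be the overflow probability of the set $\{x:x_1\ge\ell\}$.*

*(a) For each $h>0$ there is a network of Model M satisfying Assumption 2.3, with $\limsup_k k^{-1}\log\mathcal N_k\le h$ and $\alpha_\ell=2^{-\ell}$, for which the second moment under $Q_\ell$ is at least $\alpha_\ell^{2-c}$ for some $c>0$ and all large $\ell$.*

*(b) There is a network of Model M satisfying Assumptions 2.2 and 2.3, with $\alpha_\ell=2^{-\ell}$, for which the second moment is at least $\alpha_\ell/(\ell+1)$ whenever the marks are exchangeable under $Q_\ell$.*

The guarantees of this paper are asymptotic. The proofs use long blocks and give very large constants $C_\varepsilon$. We report no experiments, and we do not claim that the sampler competes at moderate rarity with a tailored scheme, or with numerical solution of a known low-dimensional Markov model. Heavy-tailed service times are not covered. Neither are general multiclass first-in-first-out stations, whose state is a word rather than a vector, nor preemptive-resume service with the general clocks of Model G.

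## Appendix A. Proofs of the main results

This appendix proves the results of Sections 3 and 4. Appendix B treats Section 5, and Appendix C the auxiliary results of Section 2.

In A.1 and A.2, the constant $C$ depends only on the network and may change from line to line. The *type* of a block consists of the $k$-equivalence class of its initial state, its total displacement, and whether any of its steps ends in $o$. There are at most $2(2bk+1)^d\mathcal N_k$ types. We use the following observation for both models.

> **(E)** Suppose a run lies in $A\in\mathcal A_n$. Any other run from the same initial state also lies in $A$ if each block has the same type as before and the path in the last block is unchanged.

Indeed, the two runs agree at all block boundaries, and they visit $o$ in the same blocks.

### A.1 Proof of Theorem 3.1 for Model M

A *word* is a sequence of marks together with accept or reject decisions. For a type $\sigma$, let $\mathcal W_\sigma$ be the set of words of length $k$ that produce this type. By the definition of $k$-equivalence, $\mathcal W_\sigma$ does not depend on which initial state in the class is used.

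Fix $\mathbf u\in A$. Let $\sigma_j$ be the type of its $j$th block, and $x_j$ the state in which that block starts. For regular $j$, let $\Pi_j$ be the probability of producing a word of $\mathcal W_{\sigma_j}$ from $x_j$. For irregular $j$, let $\Pi_j$ be the probability of producing the observed word from $x_j$. By (E) and the Markov property, $P(A)\ge\prod_j\Pi_j$.

*Irregular blocks.* An acceptance with seed $u$ implies $\rho\ge u$, and a rejection implies $1-\rho\ge1-u$. Each mark has probability at least $e^{-C}$. Thus $\Pi_j\ge e^{-Ck}\prod u(1-u)$.

*Regular blocks.* Let $I=[\min\Theta_k,\max\Theta_k]$, which contains every seed of a regular block. For $\rho\in[0,1]$, let $\rho^-$ be the largest element of $\Theta_k\cup\{0\}$ not exceeding $\rho$. Let $\rho^+$ be the smallest element of $\Theta_k$ exceeding $\rho$, or $1$ if there is none. Then

$$
\mathrm{Leb}\big(I\cap(0,\rho^+)\big)\le e^{1/k}\rho,\qquad \mathrm{Leb}\big(I\cap(\rho^-,1)\big)\le e^{1/k}(1-\rho). \tag{5}
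$$

If $\min\Theta_k\le\rho<\max\Theta_k$, this holds because $\log u$ and $\log(1-u)$ are 1-Lipschitz functions of the logit. In the other cases one set is empty, and the other lies in $(0,\rho]$ or $(\rho,1)$ respectively.

To each $w\in\mathcal W_\sigma$ associate a product set of seeds. At each step, the first seed must give the prescribed mark. The second must lie in $I\cap(0,\rho^+)$ for an acceptance and in $I\cap(\rho^-,1)$ for a rejection, where $\rho$ is evaluated along the path of $w$. The numbers $\rho^\pm$ depend only on $w$ and the class.

Let $E_\sigma$ be the union of these product sets. Then $\mathbf u^{(j)}\in E_{\sigma_j}$. Multiplying (5) over the $k$ steps and summing over words gives $P(E_{\sigma_j})\le e\,\Pi_j$. Let $\mathcal E_k$ consist of those $E_\sigma$ that have positive measure. Discarding the others affects only a null set of $\mathbf u$, and (3) follows. $\square$

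### A.2 Proof of Theorem 3.1 for Model G

Blocks of seeds cannot be exchanged directly here, since a small change in a residual lifetime may reorder later events. We make room for the exchange by slowing the run down. Assumption 2.1 bounds the cost of doing so:

$$
f_e(s+\delta)\ge e^{-\kappa\delta}f_e(s),\qquad \bar F_e(s+\delta)\ge e^{-\kappa\delta}\bar F_e(s),\qquad \delta\ge0. \tag{6}
$$

The second inequality follows by integrating the first. Simultaneous rings have probability zero and are ignored.

**Step 1: The probability of a word.** A *word* is a sequence $w=(e_i,z_i)$ of ringing clocks and marks in which each $e_i$ is active in the current state. Let $p(w)$ be the product of its mark probabilities.

A *timer* is one use of a clock, from its start until it rings, is cancelled, or the run ends. The word determines the timers. For each timer $c$ it determines the interval $I_c$ of steps covered, and whether $c$ rings. Distinct timers take their lifetimes $\xi_c$ from distinct seeds. Each step is covered by at most $m$ timers, and exactly one timer rings at its end.

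Write $\tau(I)=\sum_{i\in I}\tau_i$. Let $\psi_c$ be the lifetime density of $c$ if $c$ rings, and its survival function otherwise. Given the marks, $w$ occurs with step durations $\tau$ precisely when $\xi_c=\tau(I_c)$ for ringing timers and $\xi_c>\tau(I_c)$ for the others. The map from $\tau$ to the lifetimes of the ringing timers is triangular with unit diagonal. Therefore

$$
P(w)=p(w)\int_{(0,\infty)^n}\prod_c\psi_c\big(\tau(I_c)\big)\,d\tau . \tag{7}
$$

**Step 2: Signatures and the sets $E_\sigma$.** Consider a block of $k$ steps. A timer that meets it is

- *incoming* if it was started before the block;
- *inner* if it is started in the block and rings or is cancelled there;
- *outgoing* if it is started in the block and is still running at its end.

There are at most $m$ incoming and $m$ outgoing timers. For each of them, the *outline* of the block records its clock, whether it is incoming or outgoing, the steps of the block it covers, and whether it rings, is cancelled or keeps running.

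Cut the block at the endpoints of these intervals, and also just before each step at which an incoming timer rings. This gives at most $3m+1$ nonempty *segments*. Each step at which an incoming timer rings is a segment by itself.

The *signature* $\sigma$ consists of the type, the outline, the integers $D_S=\lceil\tau(S)\rceil$ for the segments $S$, and the integers $D_c=\lceil\xi_c\rceil$ for the outgoing timers. Let $\mathcal W_\sigma$ be the set of words of length $k$ that produce this type and outline when started with the incoming clocks running. As before, it depends only on $\sigma$.

Let $E_\sigma$ be the set of seed blocks, with all logits in $[-k^2,k^2]$, for which there exist $w\in\mathcal W_\sigma$ and $\tau\in(0,\infty)^k$ such that

- (i) the marks are those of $w$;
- (ii) $\lceil\tau(S)\rceil=D_S$ for every segment $S$;
- (iii) $\xi_c=\tau(I_c)$ for inner timers that ring, and $\xi_c>\tau(I_c)$ for inner timers that are cancelled;
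- (iv) $\lceil\xi_c\rceil=D_c$ for outgoing timers.

For a fixed word, (ii)–(iv) are finitely many linear constraints on $(\xi,\tau)$, so $E_\sigma$ is Borel. A regular block of an actual run lies in $E_\sigma$ for its own signature.

**Step 3: Counting the sets.** Assumption 2.1 gives $\bar F_e(s)\le e^{-c_0(s-s_0)}$. Hence every lifetime drawn in a regular block is at most $\bar\xi=Ck^2$. There are at most $k^C\mathcal N_k$ choices of type, outline and integers $D_c$.

Suppose $E_\sigma\ne\emptyset$. In a segment where no incoming timer rings, every step ends with the ring of an inner timer, so $D_S\le k\bar\xi+1$. Any other segment is a single step $i$. If its $D_S$ exceeds $\bar\xi+1$, then $\tau_i>\bar\xi$, and by (iii) no inner timer covers step $i$. In that case $\tau_i$ appears only in its own constraint in (ii). So all such values of $D_S$ give the same set $E_\sigma$.

There are therefore at most $k^C\mathcal N_k$ distinct sets $E_\sigma$. Let $\mathcal E_k$ consist of those of positive measure.

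**Step 4: Slowing down one block.** For an outgoing timer, let $\beta_c$ be the nominal probability that its lifetime lies in $(D_c-1,D_c]$. Let $\beta_\sigma$ be the product of the $\beta_c$, and define

$$
\Omega_\sigma=\sum_{w\in\mathcal W_\sigma}p(w)\int_{\mathcal T_\sigma}\prod_{c\ \mathrm{inner}}\psi_c\big(\tau'(I_c)\big)\,d\tau',
$$

where $\mathcal T_\sigma=\{\tau'\in(0,\infty)^k: D_S+1\le\tau'(S)\le D_S+4\text{ for all }S\}$. We claim that

$$
\beta_\sigma\,\Omega_\sigma\ge k^{-C}P(E_\sigma). \tag{8}
$$

Fix $w\in\mathcal W_\sigma$. Let $\Xi_w$ be the set of vectors of inner lifetimes for which some $\tau$ satisfies (ii) and (iii). By independence of the seeds,

$$
P(E_\sigma)\le\beta_\sigma\sum_{w\in\mathcal W_\sigma}p(w)P(\xi\in\Xi_w).
$$

It suffices to show that the integral for $w$ in $\Omega_\sigma$ is at least $k^{-C}P(\xi\in\Xi_w)$.

Put $v_i=3/|S|$ for $i\in S$, so that $v_i\ge3/k$ and $v(S)=3$. Let $\Xi_w'$ be the translate of $\Xi_w$ obtained by adding $v(I_c)$ to each ringing lifetime and $2v(I_c)$ to each cancelled one. The total amount added is at most $6m(3m+1)$. By (6), $P(\xi\in\Xi'_w)\ge e^{-C}P(\xi\in\Xi_w)$.

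In the integral, write each survival function as an integral of the density. Then change variables from $\tau'$ to the lifetimes of the ringing inner timers and the ring times $\varrho$ of those incoming timers that ring in the block. Times are measured from the start of the block. This map is again triangular with unit diagonal, so the integral equals

$$
\int\mathrm{Leb}\{\varrho:(\xi',\varrho)\text{ is admissible}\}\prod_{c\ \mathrm{inner}}f_c(\xi'_c)\,d\xi'. \tag{9}
$$

Here *admissible* means that the corresponding $\tau'$ lies in $\mathcal T_\sigma$ and that $\xi'_c>\tau'(I_c)$ for cancelled inner timers. If $\varrho$ has no coordinates, Leb is read as the indicator of admissibility.

Let $\xi'\in\Xi'_w$ be the translate of $\xi$, and let $\tau$ be a witness for $\xi$. Some $\varrho^0$ then gives $\tau'=\tau+v$. Each event time is either a coordinate of $\varrho$, or an inner lifetime added to zero or to an earlier event time. By induction, moving each coordinate of $\varrho^0$ by at most $1/(2k)$ moves each event time by at most $1/(2k)$. The duration of each interval of steps thus changes by at most $1/k$.

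Such a move preserves admissibility:

- each step keeps a duration of at least $2/k$;
- each $\tau'(S)$ stays within $1/k$ of $(D_S+2,D_S+3]$;
- each cancelled timer had slack at least $v(I_c)\ge3/k$.

So the Lebesgue measure in (9) is at least $k^{-m}$ on $\Xi'_w$. This proves (8).

**Step 5: Reassembling the run.** Fix $\mathbf u\in A$, with step durations $\tau$, lifetimes $\xi_c$, and signatures $\sigma_j$ on its regular blocks. Consider all words that use an arbitrary member of $\mathcal W_{\sigma_j}$ in each regular block and the observed word in each irregular block.

These words have the observed states and the observed sets of running clocks at all block boundaries. They are therefore valid, and by (E) they lie in $A$. Call a timer *fixed* if it is not inner to a regular block. Because the outlines agree, all these words have the same fixed timers, with the same intervals $I_c$ and the same functions $\psi_c$.

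Sum (7) over these words. Restrict the integration variable $\tau'$ to $\mathcal T_{\sigma_j}$ in each regular block, and to $[\tau_i+s_0,\tau_i+s_0+1]$ at each step $i$ of an irregular block. Each segment of a regular block is then lengthened by an amount between $1$ and $5$.

For a fixed timer put $\delta_c=\tau'(I_c)-\tau(I_c)$. Its interval $I_c$ is a union of segments and irregular steps. Hence $\delta_c\ge1$, and

$$
\sum_{c\ \mathrm{fixed}}\delta_c\le C\,\#\{\text{regular blocks}\}+Ck\,\#\{\text{irregular blocks}\}.
$$

A fixed timer started in a regular block is outgoing there, and it satisfies

$$
\psi_c\big(\tau'(I_c)\big)\ge e^{-\kappa(\delta_c+1)}\beta_c. \tag{10}
$$

If it rings, then $\tau'(I_c)=\xi_c+\delta_c$ exceeds each point of $(D_c-1,D_c]$, by at most $\delta_c+1$. Apply (6) and integrate over that interval. If it does not ring, use $\bar F_c(\tau'(I_c))\ge\bar F_c(\xi_c+\delta_c)\ge e^{-\kappa(\delta_c+1)}\bar F_c(D_c-1)$.

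A timer started in an irregular block has $\tau'(I_c)\ge s_0$. If $u_c$ is its seed, then

$$
\psi_c\big(\tau'(I_c)\big)\ge c_0\bar F_c(\xi_c+\delta_c)\ge c_0e^{-\kappa\delta_c}(1-u_c). \tag{11}
$$

Insert (10), (11) and the bound on $\sum\delta_c$. The remaining sum and integral factor over blocks. A regular block contributes at least $e^{-C}\beta_{\sigma_j}\Omega_{\sigma_j}$. An irregular block has an integration region of volume one, and contributes at least $e^{-Ck}\prod u(1-u)$. Now (8) gives (3). $\square$

### A.3 Proof of Proposition 3.1

Let $k$ be large, and take

$$
g=\frac1{|\mathcal E_k|}\sum_{E\in\mathcal E_k}\frac{\mathbf 1_E}{P(E)}.
$$

For a regular block, $P(E_j)\ge1/\big(2k^C\mathcal N_k\,\bar g(\mathbf u^{(j)})\big)$. For an irregular block, use (1) to write $u(1-u)$ in terms of $\varphi$. Unless the block is the last one, also use $\varphi\le2\bar g$. Then (3) gives, almost everywhere,

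$$
\frac{\mathbf 1_A}{G^g_{rn}}\le P(A)\prod_j\Gamma_j,\qquad
\Gamma_j=\begin{cases}2k^{2C}\mathcal N_k,& j\text{ regular},\\[2pt] 2e^{Ck}\prod_{u\ \mathrm{in}\ \mathbf u^{(j)}}2(1+|y(u)|)^2,& j\text{ irregular}.\end{cases}
$$

The $\Gamma_j$ are independent under $P$, and the logit of a uniform seed has all moments. A block other than the last is irregular with probability at most $2rke^{-k^2}$. For such a block, the Cauchy–Schwarz inequality gives

$$
\|\Gamma_j\|_s\le2k^{2C}\mathcal N_k+e^{C_sk}\big(2rke^{-k^2}\big)^{1/(2s)},
$$

with $C_s$ independent of $k$. By Assumption 2.2, the right side is at most $e^{\varepsilon k}$ for large $k$. Fix such a $k$. The last block contributes a bounded factor, and there are fewer than $n/k$ other blocks. $\square$

### A.4 Proof of Proposition 4.1

Let $k$ now denote the number of seeds in a block. Express $\gamma=\bar g/\varphi$ in the coordinates $\mathbf v$ of Algorithm 1. It is a probability density on $(0,1)^k$. It is at least $1/2$, and it is bounded by (1).

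Let $\gamma_l$ be the average of $\gamma$ over each of the $M=2^{kl}$ dyadic cubes of side $2^{-l}$. By martingale convergence, $\gamma_l\to\gamma$ almost everywhere. The ratios $\gamma/\gamma_l$ are uniformly bounded, and $\mathbf v$ has a density under $P$. Hence $\|\gamma/\gamma_l\|_s\to1$.

Let $n_c$ be the number of the first $J\ge1$ blocks that fall in cube $c$. Their factors in the $(k,l)$ term of (2) multiply to

$$
\frac1{J!}\prod_{c:\,n_c>0}\ \prod_{i=0}^{n_c-1}(1+Mi)\ \ge\ (MJ)^{-M}M^J\frac{\prod_cn_c!}{J!}\ \ge\ (MJ)^{-M}\prod_{j=1}^J\gamma_l(\mathbf v^{(j)}).
$$

The last inequality says that a multinomial probability, with cell probabilities $\gamma_l(c)/M$, is at most one. The factor of the last block is at least $1/(J+1)$. Therefore

$$
\frac{G^g_N}{q_N}\le2^{k+l}(J+1)(MJ)^M\prod_{j=1}^J\frac{\gamma}{\gamma_l}(\mathbf v^{(j)}).
$$

The blocks are independent under $P$, so the limit superior in the proposition is at most $k^{-1}\log\|\gamma/\gamma_l\|_s$. Let $l\to\infty$. $\square$

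### A.5 Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

*Theorem 4.1.* Take $g$ from Proposition 3.1 with parameters $\varepsilon/2$ and $2s$. Then

$$
\|\mathbf 1_A/q_{rn}\|_s\le\|\mathbf 1_A/G^g_{rn}\|_{2s}\,\|G^g_{rn}/q_{rn}\|_{2s}\le Ce^{\varepsilon n}P(A),
$$

by Proposition 4.1. Next, Hölder's inequality gives

$$
E_Q[(\mathbf 1_A/q_{rn})^2]=E[\mathbf 1_A/q_{rn}]\le\|\mathbf 1_A/q_{rn}\|_{1/\varepsilon}\,P(A)^{1-\varepsilon},
$$

and the second bound follows from the first. $\square$

*Theorem 4.2.* We record two estimates. In Model G, condition on the word and the durations of the first $n-1$ steps. If $a_e$ are the ages of the active clocks, then $\tau_n>1$ has conditional probability $\prod_e\bar F_e(a_e+1)/\bar F_e(a_e)$. By (6) this is at least $e^{-\kappa m}$. So in both models, for any event $A$ determined by $X_0,\ldots,X_{n-1}$,

$$
P(A)\le C\,E[\tau_n\mathbf 1_A]. \tag{12}
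$$

Also, $\tau_n$ is at most the sum of $mn$ lifetimes in Model G, so $\|\tau_n\|_s\le C_sn$ in both models. Hölder's inequality and Theorem 4.1 give, for each $\eta\in(0,1)$ and all $A\in\mathcal A_n$,

$$
E[\tau_n^2\mathbf 1_A/q_{rn}]\le\|\tau_n^2\|_{2/\eta}\,\|\mathbf 1_A/q_{rn}\|_{2/\eta}\,P(A)^{1-\eta}\le C_\eta e^{\eta n}P(A)^{2-\eta}. \tag{13}
$$

Let $A_n=\{T\ge n,\ X_{n-1}\in B\}$. By (12) and Assumption 2.3, $P(A_n)\le C\min\{\mu(B),e^{-\lambda n}\}$. Choose $\eta>0$ with $\eta<\lambda(\varepsilon-\eta)$. Then

$$
E_Q[\zeta(B)^2]=\sum_{n\ge1}\frac{E[\tau_n^2\mathbf 1_{A_n}/q_{rn}]}{h_n}\le C\mu(B)^{2-\varepsilon}\sum_{n\ge1}n^5e^{\eta n-\lambda(\varepsilon-\eta)n}.
$$

The series converges. Moreover $\mu(B)=\mu(\mathbb Z^d)\pi(B)$, and $\mu(\mathbb Z^d)\le\sum_n\|\tau_n\|_2P(T\ge n)^{1/2}<\infty$. This proves the first bound.

For the second, $\{T_B=n<T\}$ is contained in $A_n'=\{T\ge n,\ X_n\in B\}$. Since $o\notin B$, we have $P(A'_n)\le\min\{\alpha(B),Ce^{-\lambda n}\}$. The same summation applies, using Theorem 4.1. The stated limit follows from the first bound and $E_Q[\zeta(B)^2]\ge\mu(B)^2$. $\square$

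*Corollary 4.1.* Reaching $x$ takes at least $|x-o|/b$ steps. Assumption 2.3 and the Cauchy–Schwarz inequality therefore give $\mu(\{x\})\le Ce^{-c|x-o|}$ for some $c>0$. Since $\mu(\{x\})\le\mu(B)$ for $x\in B$, the supremum in the corollary is almost surely at most

$$
\sum_{x:\,\mu(\{x\})>0}\frac{|\hat\mu_R(\{x\})-\mu(\{x\})|}{\mu(\{x\})^{1-\varepsilon}}.
$$

By Theorem 4.2, this sum has expectation at most $CR^{-1/2}\sum_x\mu(\{x\})^{\varepsilon/2}$, and the last series converges. For the second assertion, take $a\varepsilon<\min\{\delta,1/2\}$ and apply the bound to both $B$ and $\mathbb Z^d$. $\square$

## Appendix B. Proofs of the results on optimality and limits

**Proof of Theorem 5.1.** Apply the definition of $\mathcal R_k$ to singletons. For every $f\ge0$,

$$
E_x[f(X_k)^2/g]\le\mathcal R_k(g)\sum_yf(y)^2P_x(X_k=y)^2\le\mathcal R_k(g)\big(E_xf(X_k)\big)^2.
$$

With the Markov property, this gives $\mathcal R_{k+k'}(g\otimes g')\le\mathcal R_k(g)\mathcal R_{k'}(g')$.

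Fix $k$ and a density $g$ with $\mathcal R_k(g)<\infty$. The constant density is one such choice. By Jensen's inequality, replacing $g$ by its conditional expectation given the marks does not increase $\mathcal R_k(g)$. We may therefore assume that $g$ is bounded. From (1) and (4),

$$
\mathcal R_n(G^g_n)\le C_k\big(2\mathcal R_k(g)\big)^{n/k},\qquad G^g_n\ge5^{-n}.
$$

Let $A=\{X_n\in B\}$ have positive probability, and put $W=E[\mathbf 1_A/G^g_n]$. If $p_*$ is the smallest mark probability, then $W\ge P(A)^2\ge p_*^{2n}$. Hölder's inequality for the measure $\mathbf 1_A\,dP/G^g_n$ gives

$$
E[\mathbf 1_A/q_n]\le W^{1-1/s}\,5^{n/s}\,\|G^g_n/q_n\|_s\le W\,(5/p_*^2)^{n/s}\,\|G^g_n/q_n\|_s .
$$

Apply Proposition 4.1, let $s\to\infty$, and minimize over $g$. This yields

$$
\limsup_{n\to\infty}\frac1n\log\mathcal R_n(q_n)\le\frac1k\log\Big(2\inf_g\mathcal R_k(g)\Big)\qquad\text{for every }k.
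$$

Take the limit inferior in $k$. Since $\mathcal R_n(q_n)\ge\inf_g\mathcal R_n(g)$, both limits exist and are equal. $\square$

**Proof of Proposition 5.1.** Take two equally likely marks, $\rho\equiv1$, and a binary sequence $\omega_1,\omega_2,\ldots$. The states are $(x,i)$ with $x\ge0$ and $i\in\{0,1\}$, and $o=(0,0)$. Set $\Delta=0$ elsewhere in $\mathbb Z^2$.

From $(x,0)$, the chain moves to $(x+1,0)$ if the mark is $\omega_{x+1}$, and to $(x,1)$ otherwise. From $(x,1)$, it moves to $(x-1,1)$ if $x>0$, and to $o$ if $x=0$. Assumption 2.3 holds. Overflow of level $\ell$ is the event $A_\ell$ that the first $\ell$ marks are $\omega_1,\ldots,\omega_\ell$, so $\alpha_\ell=2^{-\ell}$. By the Cauchy–Schwarz inequality, the second moment under $Q_\ell$ is at least $\alpha_\ell^2/Q_\ell(A_\ell)$.

(a) Let $\omega$ be constant on consecutive runs of length $t$, with independent fair values on the runs. Counting windows of length $2k+1$ gives $\mathcal N_k\le k^{C_t}2^{2k/t}$, which meets the requirement for large $t$. The average of $Q_\ell(A_\ell)$ over $\omega$ is at most $2^{-\ell/t}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\omega$ satisfies $Q_\ell(A_\ell)\le\ell^22^{-\ell/t}$ for all large $\ell$. The claim holds with $c=1/(2t)$.

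(b) Let $\omega$ alternate. Then $\mathcal N_k$ grows polynomially. Exchangeability gives $Q_\ell(A_\ell)\le1/\binom{\ell}{\lfloor\ell/2\rfloor}\le(\ell+1)2^{-\ell}$. $\square$

## Appendix C. Proofs of auxiliary results

**Proof of Lemma 2.1.** We use three published facts. The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, a family of sets defined by one formula with varying parameters has finite Vapnik–Chervonenkis dimension (Laskowski, 1992). A family of dimension $D$ has at most $(M+1)^D$ traces on a set of $M$ points (Sauer, 1972).

Apply these facts to the families $\{(v,\theta):\rho(x+v,z)\ge\theta\}$, indexed by $x$. Apply them also to the finitely many families given by translating the level sets of $\Delta$, of $\mathcal C$ and of the indicator of $o$. The class of $x$ is determined by the traces of these sets on $\{v\in\mathbb Z^d:|v|\le bk\}\times\Theta_k$. That set has $O(k^{d+3})$ points. $\square$

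**Proof of Proposition 2.1.** Condition on $(K,L)=(k,l)$ and on the first $j-1$ blocks. The first $k_j$ coordinates of block $j$ are uniform with probability $1/j$. For each earlier block, with probability $1/j$ they are uniform on a dyadic cube of volume $2^{-lk_j}$. Their conditional density is therefore $(1+2^{lk_j}m_j)/j$. The stretching step has $dv/du=\varphi(u)$, which proves (2). Since $q_N>0$, unbiasedness follows by conditioning on $H$.

For the cost, the product in (2) equals one when $k\ge N$. Let $l_0$ be the first precision at which $V_1,\ldots,V_N$ have distinct digit strings. For $l\ge l_0$ every $m_j$ is zero, so the product no longer depends on $l$. Hence (2) reduces to a finite sum, computable in $O(N^3l_0)$ operations. The digits after the $L$th are independent and fair, so $E_Ql_0=O(1+\log N)$. The claim follows from $N=rH$ and $\sum_nh_nn^3\log(n+1)<\infty$. $\square$
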